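\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact asymptotics of the classification error for Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider on-line classification in a hidden Markov model, where the present class is inferred from the present observation and $l$ preceding ones. Christensen, Irle and Willert gave an exponential upper bound for the distance between the resulting Bayes risk $R_l$ and the risk $R^*$ for the full past. We determine the exact behaviour of this distance. Under smoothness and nondegeneracy conditions, $R_l-R^*\sim c^*\rho^l$ in the stationary case. Here $c^*>0$, and $\rho$ is the leading eigenvalue of a transfer operator built from $2\times2$ minors. For arbitrary initial distributions we give an expansion with error $o(\rho^l)$, provided no eigenvalue of the transition matrix has modulus $\rho$. The transition matrix may contain zeros.

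The smoothness and nondegeneracy conditions hold for Lebesgue almost every model with normal densities of common covariance, in every dimension and for every number of classes. For positive transition matrices and arbitrary positive densities, the stationary rate is at most $\rho^{1/2}$, and the power $1/2$ cannot be improved.
\end{abstract}

\section{Introduction}

A classifier sees a pattern $X\in\X$ and has to name the class $Y\in M=\{1,\dots,d\}$, $d\ge2$, which produced it. If patterns arrive one after another, as the letters of a text do, earlier patterns may carry information on the present class. With the present at time $0$, the smallest error probability of a rule with memory $l$ is
\[
R_l=1-\E\max_y\PP(Y_0=y\mid X_{-l},\dots,X_0).
\]
Each additional observation raises the dimension of the problem, so one would like to know precisely how much it gains.

We study this question for hidden Markov models. The classes form a Markov chain with transition matrix $P=(p_{ij})$ and stationary distribution $\pi$. Given the classes, the patterns are independent, and $X_n$ has density $f_{Y_n}$ with respect to a $\sigma$-finite measure $\mu$. The model is started before time $-l$, and we write $R_l(\sigma)$ for the risk when $Y_{-l-1}$ has distribution $\sigma$. The stationary risks $R_l^*=R_l(\pi)$ decrease to the risk $R^*$ for the full past.

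For positive $p_{ij}$ and $f_i$, Christensen, Irle and Willert \cite{CIW} proved
\begin{equation}\label{old}
|R_l(\sigma)-R^*|\le2(\gamma^{l/2}+ab^{l/2}),\qquad R_l^*-R^*\le\gamma^{l+1}.
\end{equation}
Here $ab^n$ bounds the distance of the chain from stationarity after $n$ steps, and $\gamma<1$ is recalled in Remark \ref{const}.

Upper bounds of this type also follow from estimates for the forgetting of the filter. Such estimates have been obtained from Hilbert's projective metric \cite{LM}, from relative entropy \cite{BK}, from Dobrushin's coefficient \cite{MY} and by duality \cite{Me}. Weaker positivity assumptions are treated in \cite{Le,Tr}, and finite windows in control problems in \cite{DKY}. Closest to our aim is the work of Collet and Leonardi \cite{CL}. For finite alphabets they show that the almost sure rate of forgetting equals the gap between two Lyapunov exponents; the use of exterior products in this context goes back at least to \cite{AZ}. The Bayes risk, however, is an expectation, and it can be governed by atypical observations, see Remark \ref{two}. We know of no earlier general result which identifies its rate.

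In Section \ref{sec:rate} we prove, under conditions stated there,
\[
R_l^*-R^*\sim c^*\rho^l,\qquad
R_l(\sigma)-R^*=(\pi-\sigma)P^lh+c^*(\sigma)\rho^l+o(\rho^l).
\]
Thus the two terms of the first bound in \eqref{old} are replaced by the terms which actually occur. In the setting of \cite{CIW} we have $\rho\le\gamma^2$. Our conditions exclude finite alphabets, where the conclusion can fail. For these we obtain only an upper bound, whose base is at most the square of that in the first bound of \eqref{old}. In Section \ref{sec:normal} we verify the conditions for normal densities. Section \ref{sec:proof} contains the proofs of the technical tools.

Several ideas are borrowed. That the excess risk is quadratic in the error of the posterior under a margin condition is familiar from \cite{AT}. Finite-memory entropies were related to the spectrum of the filter's transition operator in \cite{CER}. The method of invariant cones is due to Birkhoff \cite{Bi}; see \cite{Li} for transfer operators and \cite{Be,Pi} for cones of positive semidefinite matrices. What we add is an exact representation of the excess risk by such an operator, together with a proof that the operator is primitive and that its leading eigenvalue appears in the risk.

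\section{Exact Rate of Convergence}\label{sec:rate}

Write $\overline f=\max_if_i$ and $\underline f=\min_if_i$. Throughout, one of the following two assumptions is in force. The first is that of \cite{CIW}.

\medskip
$(A)$ $p_{ij}>0$ and $f_i(x)>0$ for all $i,j,x$.

\smallskip
$(A')$ Some power of $P$ has positive entries, $\underline f>0$, and $\int\overline f^{\,5}/\underline f^{\,4}\,d\mu<\infty$.

\medskip
Distributions are row vectors, $|u|$ is the sum of the entries of $u\ge0$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. Let $\cS$ be the set of distributions on $M$, let $K\subseteq\cS$ be the convex hull of the rows $P_1,\dots,P_d$ of $P$, and set $p=\min p_{ij}$. The letter $c$ denotes varying positive constants, and $\asymp$ means inequality in both directions up to such constants. For $w=(x_1,\dots,x_n)$ and $q\in\cS$ put
\[
D_x=\diag(f_1(x),\dots,f_d(x)),\quad A_x=D_xP,\quad A_w=A_{x_1}\cdots A_{x_n},\quad q\cdot w=\frac{qA_w}{|qA_w|}\in K.
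\]
With
\[
V(u)=\int\max_iu_if_i(x)\,\mu(dx),\qquad V_l(u)=\int V(uA_w)\,\mu^l(dw)
\]
we have $R_l(\sigma)=1-V_l(\sigma P)$. These functions are convex and homogeneous of degree one.

In the stationary model let $\xi=\PP(Y_0\in\cdot\mid X_{-1},X_{-2},\dots)$. Then $\xi\in K$ and $\E\xi=\pi$. Writing $X_{-n}^{-1}=(X_{-n},\dots,X_{-1})$, Bayes' formula gives
\begin{equation}\label{filter}
\xi=\xi'\cdot X_{-n}^{-1},\qquad \xi'=\PP(Y_{-n}\in\cdot\mid X_{-n-1},X_{-n-2},\dots).
\end{equation}
Here $\xi'$ is distributed as $\xi$, and given the earlier observations $X_{-n}^{-1}$ has the positive density $w\mapsto|\xi'A_w|$.

\begin{remark}\label{const}
(i) Let $u\wedge v$ be the vector with entries $u_iv_j-u_jv_i$, indexed by the pairs $i<j$. Let $B^\wedge$ be the matrix of $2\times2$ minors of $B$. Then $uB\wedge vB=(u\wedge v)B^\wedge$ and $(BB')^\wedge=B^\wedge B'^\wedge$. Our rate is
\[
\rho=\limsup_ns_n^{1/n},\qquad s_n=\int\frac{\|A_w^\wedge\|^2}{|\pi A_w|^3}\,\mu^n(dw).
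\]
From $q\wedge q'=q\wedge(q'-q)$ and $q'_j-q_j=\sum_i(q_iq'_j-q_jq'_i)$ we see that
\begin{equation}\label{wedge}
\|q\wedge q'\|\asymp\|q-q'\|\qquad(q,q'\in\cS).
\end{equation}

(ii) Let $\lambda$ be the second largest modulus of an eigenvalue of $P$, so that $\lambda\le b$. For a positive matrix $B$ set
\[
\chi(B)=\max_{i,j,k,m}\frac{B_{ik}B_{jm}}{B_{im}B_{jk}},\qquad
\theta(B)=\frac{\sqrt{\chi(B)}-1}{\sqrt{\chi(B)}+1}.
\]
Under $(A)$ write $\theta=\theta(P)$. The constant in \eqref{old} is
\[
\gamma=1-2\min_k\int\frac{f_k(x)\,\mu(dx)}{1+(d-1)\alpha(x)},\qquad
\alpha(x)=\max_{i,j,k,m}\frac{p_{ik}p_{kj}f_k(x)}{p_{im}p_{mj}f_m(x)}.
\]
Multiplying the quotients for $(i,j,k,m)$ and $(i',j,m,k)$ shows $\alpha(x)^2\ge\chi(P)$. Hence $\theta\le\gamma$.
\end{remark}

The next lemma and the theorem following it are proved in Section \ref{sec:proof}.

\begin{lemma}\label{diam}
Let $\eta_n$ be the diameter of $\{q\cdot X_{-n}^{-1}:q\in\cS\}$ in the stationary model. Then $\eta_n\to0$ almost surely, and $s_n\le c\,\E\eta_n^2\to0$. Under $(A)$ we have $p^3\rho^n\le s_n\le c\,\theta^{2n}$, and in particular $\rho\le\theta^2\le\gamma^2$.
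\end{lemma}

We now introduce the operator with eigenvalue $\rho$. Let
\[
\cT=\{q\in\cS:q_i\ge p\pi_i/2\text{ for all }i\}\supseteq K,
\]
so that $\cT=\cS$ if $P$ has a zero. Let $\cK$ be the cone generated by $\cT$. A \emph{field} is a bounded measurable map $G$ from $\cT$ to the symmetric matrices indexed by pairs. We extend it to $\cK\setminus\{0\}$ by $G(tq)=t^{-3}G(q)$. Inequalities between fields are meant pointwise, in the sense of quadratic forms. Let $\cG$ be the space of continuous fields with the supremum norm over $\cT$, and set
\[
\cL G(u)=\int A_x^\wedge\,G(uA_x)\,(A_x^\wedge)^\top\mu(dx).
\]
The iterate $\cL^n$ is given by the same formula with $A_w$ and $\mu^n$. For $q\in\cT$, the quantity $\|A_x^\wedge\|^2|qA_x|^{-3}$ is at most $c\overline f(x)$ under $(A)$ and at most $c\overline f(x)^4/\underline f(x)^3$ under $(A')$. So $\cL$ is a bounded operator on $\cG$. We shall use the following rank condition.

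\medskip
$(B)$ $P$ is invertible, and the products $f_if_j$, $i<j$, are linearly independent modulo $\mu$-null sets.

\begin{theorem}\label{pf}
Assume $(B)$. Then $0<\rho<1$, and $s_{n+1}/s_n\to\rho$ exponentially fast. There are an everywhere positive definite $G^*\in\cG$ and a positive linear functional $\ell$ such that
\[
\rho^{-n}\cL^nG\to\ell(G)\,G^*\quad\text{uniformly on $\cT$, for every }G\in\cG.
\]
If $G$ is equal on $\cT$ to a constant matrix $S\ge0$, $S\ne0$, then $\ell(G)>0$.
\end{theorem}

To pass to risks, consider for a random element $\zeta$ of $K$ the Jensen gap
\[
\Delta_l(\zeta)=\E V_l(\zeta)-V_l(\E\zeta)\ge0.
\]
Write $\varepsilon_l(\sigma)$ for this gap when $\zeta=P_i$ with probability $\sigma_i$. Define column vectors $v_l,r_l$ by
\[
v_l(i)=V_l(P_i),\qquad r_l(i)=\int|P_iD_x|\;\varepsilon_l\Big(\frac{P_iD_x}{|P_iD_x|}\Big)\mu(dx).
\]
Note that $r_l(i)$ is an average of values of $\varepsilon_l$.

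\begin{lemma}\label{rep}
For all $l\ge0$ and $\sigma\in\cS$,
\[
R_l^*-R^*=\Delta_l(\xi),\qquad R_l(\sigma)=1-\sigma v_l+\varepsilon_l(\sigma),\qquad v_{l+1}=Pv_l-r_l.
\]
\end{lemma}

\begin{proof}
Conditioning on the observations before time $-l$ as in \eqref{filter} gives $1-R^*=\E V_l(\xi)$, while $1-R_l^*=V_l(\pi)$. The second identity restates $V_l(\sigma P)=\sigma v_l-\varepsilon_l(\sigma)$. Inserting this into $V_{l+1}(P_i)=\int V_l(P_iD_xP)\mu(dx)$, and using $\int D_x\,\mu(dx)=I$, gives the third.
\end{proof}

We first treat the exponential rate. No rank condition on $P$ is needed for this.

\begin{theorem}\label{exponent}
Assume $(A)$.
\begin{enumerate}[(i)]
\item Without any further condition,
\[
\limsup_l(R_l^*-R^*)^{1/l}\le\sqrt\rho,\qquad
\limsup_l\sup_\sigma|R_l(\sigma)-R^*|^{1/l}\le\max\{\lambda,\sqrt\rho\}.
\]
\item If $V$ has a locally Lipschitz gradient on $(0,\infty)^d$, then (i) holds with $\rho$ in place of $\sqrt\rho$.
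\item If $V$ is strongly convex on $K$ and $f_1,\dots,f_d$ are linearly independent, then $R_l^*-R^*\ge c\rho^{l+1}$ for all $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\E\zeta$. By homogeneity,
\[
\Delta_l(\zeta)=\E\int|\zeta A_w|\,\big(V(\zeta\cdot w)-V(q\cdot w)\big)\,\mu^l(dw).
\]
We compare this with
\[
Q_l(\zeta)=\E\int|\zeta A_w|\,\|\zeta\cdot w-q\cdot w\|^2\,\mu^l(dw).
\]
Elements of $K$ have entries in $[p,1]$, so $|uA_w|\asymp|\pi A_w|$ for $u\in K$. By \eqref{wedge},
\begin{equation}\label{Q}
Q_l(\zeta)\asymp\E\int\frac{\|(\zeta\wedge q)A_w^\wedge\|^2}{|\pi A_w|^3}\,\mu^l(dw)\le cs_l,
\end{equation}
uniformly in $l$ and $\zeta$.

As $V$ is Lipschitz, the Cauchy--Schwarz inequality gives $\Delta_l\le c\sqrt{Q_l}$. For fixed $w$, the point $q\cdot w$ is the mean of $\zeta\cdot w$ under the weights $|\zeta A_w|/|qA_w|$. In case (ii) the function $c\|\cdot\|^2-V$ is convex on $K$ for some $c$, so Jensen's inequality gives $\Delta_l\le cQ_l$. This proves the stationary bounds in (i) and (ii). By Lemma \ref{rep},
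\[
R_l(\sigma)-R_l^*=(\pi-\sigma)\Big(P^lv_0-\sum_{k<l}P^{l-1-k}r_k\Big)+\varepsilon_l(\sigma)-\varepsilon_l(\pi).
\]
Since $\sup_\sigma\|(\pi-\sigma)P^n\|^{1/n}\to\lambda$, the other two bounds follow.

In case (iii) the function $V-c\|\cdot\|^2$ is convex on $K$, so $\Delta_l\ge cQ_l$ in the same way. Suppose that $\xi z=0$ almost surely for a column vector $z$. Conditioning on $X_{-1}$ gives $\sum_i\pi_if_i(x)P_iz=0$ for almost all $x$, hence $Pz=0$. Comparing the kernels of two nonnegative quadratic forms, we obtain
\[
\E(\xi z)^2\ge c\sum_i(P_iz)^2\quad\text{for all }z.
\]
Apply this in \eqref{Q} to each coordinate of the linear map $u\mapsto(u\wedge\pi)A_w^\wedge$. With \eqref{wedge} this yields
\[
Q_l(\xi)\ge c\sum_i\E\|P_i\cdot X_{-l}^{-1}-\pi\cdot X_{-l}^{-1}\|^2\ge c\,\E\eta_{l+1}^2.
\]
The last step holds because every $q\cdot X_{-l-1}^{-1}$ lies in the convex hull of the points $P_i\cdot X_{-l}^{-1}$. Lemma \ref{diam} completes the proof.
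\end{proof}

For the exact asymptotics we need second derivatives of the memoryless problem.

\medskip
$(C)$ On $(0,\infty)^d$ the function $V$ has a locally Lipschitz gradient, and it is $C^2$ outside a relatively closed, scale invariant set $Z$. For some $n$ and every $q\in\cS$, we have $qA_w\notin Z$ for $\mu^n$-almost all $w$. The diagonal matrix
\[
G_V(u)=\diag\Big(-\frac{\partial_i\partial_jV(u)}{u_iu_j}\Big)_{i<j},\qquad u\in(0,\infty)^d\setminus Z,
\]
set equal to $0$ for all other $u$, is bounded on $\cT$.

\medskip
Under $(A)$ the boundedness is automatic, so $(C)$ then holds whenever $V$ is $C^2$. By Fubini's theorem the condition on $Z$ carries over to all larger $n$. Moreover $G_V\ge0$, since the increments of $\max_ku_kf_k(x)$ in $u_i$ are nonincreasing in $u_j$.

\begin{corollary}\label{gap}
Assume $(B)$ and $(C)$. There is $\ell_V\ge0$ such that, uniformly in $\zeta$ and with $q=\E\zeta$,
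\[
\rho^{-l}\Delta_l(\zeta)\to\ell_V\;\E\int_0^1(1-t)\,(q\wedge\zeta)\,G^*\big(q+t(\zeta-q)\big)\,(q\wedge\zeta)^\top dt.
\]
We have $\ell_V>0$ if and only if $\PP(G_V(\xi)\ne0)>0$.
\end{corollary}

\begin{proof}
Homogeneity gives $uV''(u)=0$ off $Z$. Expanding the square below therefore shows that, for any row vector $y$,
\begin{equation}\label{hess}
yV''(u)y^\top=-\sum_{i<j}\partial_i\partial_jV(u)\,u_iu_j\Big(\frac{y_i}{u_i}-\frac{y_j}{u_j}\Big)^2=(u\wedge y)\,G_V(u)\,(u\wedge y)^\top.
\end{equation}
Choose $n$ so large that $P^n$ is positive and the condition on $Z$ holds, and let $l\ge n$. Fix a value of $\zeta$ and put $q_t=q+t(\zeta-q)$, so that $q_t\wedge(\zeta-q)=q\wedge\zeta$. The function $t\mapsto V(q_tA_w)$ has a Lipschitz derivative on $[0,1]$. By $(C)$ and \eqref{hess}, for almost all $(t,w)$ its second derivative is
\[
(q\wedge\zeta)\,A_w^\wedge\,G_V(q_tA_w)\,(A_w^\wedge)^\top(q\wedge\zeta)^\top.
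\]
Apply Taylor's formula and integrate over $w$ and $\zeta$. The linear term is integrable, as $\nabla V$ is bounded, and it has mean zero. We obtain the identity
\begin{equation}\label{exact}
\Delta_l(\zeta)=\E\int_0^1(1-t)\,(q\wedge\zeta)\,\cL^lG_V(q_t)\,(q\wedge\zeta)^\top dt.
\end{equation}
For each $u\in\cT$, the field $G_V$ is continuous at $uA_w$ for $\mu^n$-almost all $w$. So $\cL^nG_V\in\cG$ by dominated convergence. Theorem \ref{pf} now gives $\rho^{-l}\cL^lG_V\to\ell_VG^*$ uniformly, where $\ell_V=\rho^{-n}\ell(\cL^nG_V)$ for every large $n$. With \eqref{exact}, this proves the convergence.

If $G_V(\xi)=0$ almost surely, then \eqref{filter} shows $\cL^lG_V(\xi)=0$ almost surely for all $l$. Hence $\ell_V=0$.

Otherwise some diagonal entry of $G_V$, say that of the pair $e$, is at least $c$ on a ball $U\subset\cS$ centred at a point of the support of $\xi$. By \eqref{filter} and $\eta_n\to0$, the set
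\[
W=\{w\in\X^n:q\cdot w\in U\text{ for all }q\in\cS\}
\]
has positive measure for large $n$. Let $z_w$ be column $e$ of $A_w^\wedge$. It is nonzero because $A_w$ is invertible. Since $|uA_w|\le\prod_k\overline f(x_k)$ for $u\in\cT$, we have on $\cT$
\[
\cL^nG_V\ge c\int_W\prod_k\overline f(x_k)^{-3}\,z_wz_w^\top\,\mu^n(dw).
\]
The right side is a nonzero constant matrix, so $\ell_V>0$ by Theorem \ref{pf}.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
Assume $(A)$ or $(A')$, together with $(B)$ and $(C)$. Then $0<\rho<1$, and the following holds.
\begin{enumerate}[(i)]
\item There is $c^*\in[0,\infty)$ such that
\[
R_l^*-R^*=(c^*+o(1))\,\rho^l.
\]
We have $c^*>0$ if and only if $\PP(G_V(\xi)\ne0)>0$.
\item If no eigenvalue of $P$ has modulus $\rho$, there are a column vector $h$ and a bounded function $c^*(\cdot)$ on $\cS$, with $c^*(\pi)=c^*$, such that uniformly in $\sigma$
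\[
R_l(\sigma)-R^*=(\pi-\sigma)P^lh+c^*(\sigma)\rho^l+o(\rho^l).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{rep}, $c^*$ is the limit in Corollary \ref{gap} for $\zeta=\xi$. As $G^*$ is positive definite, it remains to exclude that $\xi=\pi$ almost surely. In that case $\pi D_xP$ would be proportional to $\pi P$ for almost all $x$. Since $P$ is invertible, all $f_i$ would coincide. Then $V(u)=\max_iu_i$, contradicting $(C)$.

(ii) By Corollary \ref{gap}, $\rho^{-l}\varepsilon_l$ converges uniformly on $\cS$, and so $\rho^{-l}r_l$ converges. Split $\R^d$ into the $P$-invariant subspaces belonging to the eigenvalues of modulus greater and smaller than $\rho$, and mark the components by $+$ and $-$. Put $h=v_0^+-\sum_{k\ge0}P^{-k-1}r_k^+$. The recursion in Lemma \ref{rep} gives
\[
v_l-P^lh=\sum_{k\ge0}P^{-k-1}r_{l+k}^++P^lv_0^--\sum_{k<l}P^kr_{l-1-k}^-.
\]
The powers of $\rho P^{-1}$ on the first subspace, and of $P/\rho$ on the second, decrease exponentially. Hence the series converge, and by dominated convergence $\rho^{-l}(v_l-P^lh)$ has a limit. Lemma \ref{rep} now yields
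\[
R_l(\sigma)=1-\sigma P^lh+c^*(\sigma)\rho^l+o(\rho^l)
\]
uniformly in $\sigma$, with bounded $c^*(\cdot)$. Taking $\sigma=\pi$ shows $R^*=1-\pi h$ and $c^*(\pi)=c^*$.
\end{proof}

\begin{remark}
(i) For $d=2$ let $L=\log(f_2/f_1)(X_0)$. If $L$ has no atoms, then
\[
\partial_1V(u)=\PP\big(L\le\log(u_1/u_2)\mid Y_0=1\big),
\]
and similarly for $\partial_2V$. So under $(A)$ we have $R_l^*-R^*\sim c^*\rho^l$ with $c^*>0$ whenever $P_1\ne P_2$ and $L$ has a continuous positive density under each class.

(ii) Smoothness cannot be dropped. Let $d=2$ and $p_{11}=p_{22}=(1+\lambda)/2$ with $0<\lambda<1$. Take $\X=\{0,1,2\}$ and
\[
f_i(0)=1-\epsilon,\qquad f_i(i)=3\epsilon/4,\qquad f_i(3-i)=\epsilon/4.
\]
Then $(A)$ and $(B)$ hold, and $\rho\le\theta^2=\lambda^2$. If $X_{-l}=\dots=X_0=0$, the posterior of $Y_0$ is uniform. An observation $X_{-l-1}\ne0$ changes it to $1/2\pm\lambda^{l+1}/4$. Hence
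\[
R_l^*-R^*\ge R_l^*-R_{l+1}^*\ge\frac\epsilon4\big((1-\epsilon)\lambda\big)^{l+1}.
\]
For small $\epsilon$ the conclusion of Theorem \ref{main} fails. The example also shows that $\sqrt\rho$ in Theorem \ref{exponent}(i) cannot be replaced by $\rho^s$ for any $s>1/2$.
\end{remark}

\section{Normal Classification With Memory}\label{sec:normal}

Let now $\X=\R^\nu$, $\nu\ge1$, and let the $f_i$ be normal densities with distinct means $m_i$ and a common nonsingular covariance matrix.

\begin{theorem}\label{normal}
\begin{enumerate}[(i)]
\item Suppose that the sums $m_i+m_j$, $i<j$, are distinct. Then for Lebesgue almost every transition matrix, Theorem \ref{main} applies with $c^*>0$. If moreover no three means are collinear, this is true for every invertible, irreducible and aperiodic transition matrix.
\item Suppose that every $m_i$ is a vertex of the convex hull of the means. Then $(R_l^*-R^*)^{1/l}\to\rho$ for every positive transition matrix.
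\end{enumerate}
\end{theorem}

\begin{proof}
We may take the covariance matrix to be $I$. As $\overline f(x)/\underline f(x)\le ce^{c\|x\|}$, the integral in $(A')$ is finite. Exponentials with distinct exponents are linearly independent. Hence so are the $f_i$ and, in case (i), the $f_if_j$.

\emph{Smoothness.} For $u\in(0,\infty)^d$ put $z_i=\log u_i-\|m_i\|^2/2$. Class $i$ is chosen on the polyhedron
\[
B_i=\{x:\langle x,m_k-m_i\rangle\le z_i-z_k\text{ for all }k\ne i\}.
\]
Ties have measure zero, so $\partial_iV(u)=\int_{B_i}f_i=F((z_i-z_k)_{k\ne i})$. Here $F$ is the joint distribution function of the variables $N_k=\langle X,m_k-m_i\rangle$, $k\ne i$, for $X$ with density $f_i$. Each $N_k$ has a bounded density $\varphi_k$. Thus $F$ is Lipschitz and $\nabla V$ is locally Lipschitz.

Fix $j\ne i$ and write $N_k=\alpha_kN_j+N_k'$, with the vector $(N_k')$ independent of $N_j$. Then
\[
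F(y)=\int_{-\infty}^{y_j}\varphi_j(s)\,\PP(\alpha_ks+N_k'\le y_k\text{ for all }k\ne i,j)\,ds.
\]
The variable $N_k'$ has no atoms unless $m_k-m_i=\alpha_k(m_j-m_i)$, in which case it vanishes. So the integrand is jointly continuous in $(s,y)$, except where $y_k=\alpha_ks$ for such a $k$. Let $Z$ be the set of $u$ for which
\begin{equation}\label{Z}
z_k-z_i-\alpha(z_j-z_i)=0
\end{equation}
for some distinct $i,j,k$ and some $\alpha$ with $m_k-m_i=\alpha(m_j-m_i)$. Then $V$ is $C^2$ off $Z$, and there
\begin{equation}\label{facet}
-\partial_i\partial_jV(u)=\frac1{u_j\|m_j-m_i\|}\int_{B_i\cap B_j}f_i\,dS,
\end{equation}
where $S$ is $(\nu-1)$-dimensional surface measure (counting measure if $\nu=1$).

If $|u|=1$ and $x\in B_i\cap B_j$, then $u_if_i(x)=u_jf_j(x)\ge\underline f(x)/d$. Hence $1/u_i$ and $1/u_j$ are at most $ce^{c\|x\|}$. By \eqref{facet}, each entry of $G_V(u)$ is at most the integral of $ce^{-\|x\|^2/4}$ over a hyperplane. So $G_V$ is bounded on $\cS$.

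\emph{Proof of (i).} Let $m_v$ be a vertex of the convex hull of the means. Choose $x^0$ with $\langle x^0,m_v-m_j\rangle>0$ for all $j\ne v$. For large $t$ the point $tx^0$ is interior to $B_v$. As $B_v\ne\R^\nu$, it has a facet, and \eqref{facet} shows $G_V(u)\ne0$ for all $u\in(0,\infty)^d\setminus Z$. By \eqref{filter}, $(C)$ will therefore imply $G_V(\xi)\ne0$ almost surely. Only the condition on $Z$ in $(C)$ is left to check.

If no three means are collinear, then $Z$ is empty. In general $Z\cap\cS$ is a null set of $\cS$, so almost every $P$ is positive and invertible and has $P_v\notin Z$. Take such a $P$ and $q\in K$. At $u=q\cdot x$, the left side of \eqref{Z} is a real analytic function of $x$. It does not vanish identically, since $q\cdot(tx^0)\to P_v$ as $t\to\infty$. So $q\cdot x\notin Z$ for almost all $x$. Since one observation maps $\cS$ into $K$, $(C)$ holds with $n=2$.

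\emph{Proof of (ii).} Here $Z$ is empty and every $B_i$ has interior points. Join $i$ and $j$ if $B_i\cap B_j$ has dimension $\nu-1$. This graph is connected, because the $B_i$ cover $\R^\nu$ and finitely many polyhedra of dimension at most $\nu-2$ do not disconnect $\R^\nu$. By \eqref{hess} and \eqref{facet}, $yV''(u)y^\top>0$ unless $y$ is a multiple of $u$. By compactness $V$ is strongly convex on $K$, and Theorem \ref{exponent}(ii),(iii) applies.
\end{proof}

\begin{remark}\label{two}
(i) Let $d=2$, let $P$ be positive and invertible, and let the covariance matrix be $I$. Put $\delta=\|m_1-m_2\|$. Now $\|A_w^\wedge\|=\lambda^n\prod_kf_1(x_k)f_2(x_k)$. Integrating out $x_n,\dots,x_1$ in turn shows that $\rho$ lies between the minimum and the maximum over $q\in K$ of
\[
\lambda^2\int\frac{f_1^2f_2^2}{(q_1f_1+q_2f_2)^3}\,dx.
\]
As $\delta\to0$ we get $\rho\to\lambda^2$, which equals $\theta^2$ for symmetric $P$. So the bound $\rho\le\theta^2$ is sharp.

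As $\delta\to\infty$ we get $\rho\asymp\int\underline f^{\,2}/\overline f\,dx\asymp\delta^{-1}e^{-\delta^2/8}$, whereas $\gamma\to1$. The Lyapunov gap is the almost sure limit of $n^{-1}\log(\|A_w^\wedge\|/|\pi A_w|^2)$ along the observations. It equals $\E\log(\underline f/\overline f)(X_0)+O(1)=-\delta^2/2+O(1)$. Thus neither this gap nor its double gives $\log\rho$.

(ii) Condition $(B)$ cannot simply be omitted. Let $Y_n=(U_n,W_n)$, where the $W_n$ are independent fair signs and $U_n$ is $W_{n-1}$, flipped independently with probability $1/3$. Let $X_n$ be $Y_n$ plus standard normal noise in $\R^2$. Then $(A)$ and $(C)$ hold. But the pairs $(W_{n-1},U_n)$, together with their observations, are independent, so $R_1^*=R^*$. By Theorem \ref{normal}(ii), $\rho=0$.
\end{remark}

\section{Proofs for Section \ref{sec:rate}}\label{sec:proof}

Fix $m$ such that $P^m$ is positive, and put $N=2m+1$.

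\begin{proof}[Proof of Lemma \ref{diam}]
Let $\delta_i$ be the $i$-th unit vector. Row $(i,j)$ of $A_w^\wedge$ is
\[
|\delta_iA_w|\,|\delta_jA_w|\;(\delta_i\cdot w)\wedge(\delta_j\cdot w),
\]
and $|\delta_iA_w|\le|\pi A_w|/\pi_i$. Since $X_{-n}^{-1}$ has density $|\pi A_w|$, \eqref{wedge} gives $s_n\le c\,\E\eta_n^2$.

For positive vectors let $d_H(u,v)=\log\max_{i,j}u_iv_j/(u_jv_i)$. On $\cS$ we have $\|u-v\|\le e^{d_H(u,v)}-1$. A positive matrix $B$ maps $\cS$ to a set of $d_H$-diameter $\log\chi(B)$, and Birkhoff's theorem \cite{Bi} states that $d_H(uB,vB)\le\theta(B)\,d_H(u,v)$.

Cut the past into blocks of length $m$, counted backwards, and let $B_1,B_2,\dots$ be the corresponding positive matrices $A_w$. Then
\[
\log(1+\eta_{km})\le\theta(B_1)\cdots\theta(B_{k-1})\log\chi(B_k).
\]
The $\chi(B_k)$ are finite and identically distributed, so $\liminf_k\chi(B_k)<\infty$ almost surely. As $\eta_n$ is nonincreasing, it tends to $0$ almost surely, and by boundedness also in mean square.

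Under $(A)$ we may take $m=1$, and $\chi(A_x)=\chi(P)$ gives $\eta_n\le c\theta^n$. Furthermore $\pi\cdot w\ge p\pi$ entrywise, so $|\pi A_wA_{w'}|\ge p\,|\pi A_w|\,|\pi A_{w'}|$. Hence $p^{-3}s_n$ is submultiplicative, and Fekete's lemma gives $\rho^n\le p^{-3}s_n$.
\end{proof}

For the rest of this section we assume $(B)$.

\begin{lemma}\label{prim}
Let $y$ be a nonzero row and $z$ a nonzero column, both indexed by pairs. Then $yA_w^\wedge z\ne0$ on a set of positive $\mu^N$-measure.
\end{lemma}

\begin{proof}
Write $C=P^\wedge$ and $f_e=f_if_j$ for $e=(i,j)$. Then
\[
yA_w^\wedge z=\sum_{e_1,\dots,e_N}y_{e_1}C_{e_1e_2}\cdots C_{e_{N-1}e_N}(Cz)_{e_N}\;f_{e_1}(x_1)\cdots f_{e_N}(x_N).
\]
By $(B)$ the functions $f_{e_1}(x_1)\cdots f_{e_N}(x_N)$ are linearly independent, and $Cz\ne0$. So it suffices to join any two pairs $e=(i,j)$ and $e'=(i',j')$ by a path of $2m$ nonzero entries of $C$.

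The matrix $B=P^m$ is positive and invertible. Hence neither $k\mapsto B_{ik}/B_{jk}$ nor $k\mapsto B_{ki'}/B_{kj'}$ is constant on $M$. The pairs separated by the first function form a connected graph on $M$. Therefore one of them, say $e''$, is also separated by the second. This means $B^\wedge_{ee''}B^\wedge_{e''e'}\ne0$. As $B^\wedge=C^m$, the required path exists.
\end{proof}

Write $u\le_\cK v$ if $v-u\in\cK$, and consider the convex cone of decreasing fields
\[
\cC=\{G\in\cG:\ G(v)\le G(u)\text{ whenever }u,v\in\cK\setminus\{0\},\ u\le_\cK v\}.
\]
Write $G\preceq G'$ if $G'-G\in\cC$. Taking $v=2u$ shows that elements of $\cC$ are nonnegative, so $G\preceq G'$ implies $G\le G'$. Since $\cK A_x\subseteq\cK$, we have $\cL\cC\subseteq\cC$.

By scaling and subdividing increments, a field $G\in\cG$ belongs to $\cC$ as soon as $G(u+tv)\le G(u)$ for all $u,v\in\cT$ and $0<t\le1$. The field $J(u)=|u|^{-3}I$ belongs to $\cC$, and for such $u,v,t$
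\begin{equation}\label{J}
J(u)-J(u+tv)\asymp tI.
\end{equation}

\begin{lemma}\label{cone}
There is $\kappa>1$ such that for every $G\in\cC$ there is $g\ge0$ with
\[
gJ\preceq\cL^NG\preceq\kappa gJ.
\]
If $G$ vanishes nowhere, then $g>0$.
\end{lemma}

\begin{proof}
The cone $\cK$ is generated by the basis $\tau_i=(1-p/2)\delta_i+(p/2)\pi$, $i\in M$. Put $o=\sum_i\tau_i$ and $\overline a(w)=\prod_k\overline f(x_k)$ for $w\in\X^N$. There is a function $\underline a>0$ such that
\begin{equation}\label{sand}
\underline a(w)\,o\le_\cK uA_w\le_\cK\overline a(w)\,o\quad(u\in\cT),\qquad\int\overline a^{\,5}/\underline a^{\,4}\,d\mu^N<\infty.
\end{equation}
Indeed, the coordinates of $uA_w$ in this basis are nonnegative with sum $|uA_w|\le\overline a(w)$. If $p>0$, then $|uA_w|\ge c\,\overline a(w)$ and the coordinates of $u\cdot w$ are at least $p/2$, so we take $\underline a=c\,\overline a$. If $p=0$, then $\tau_i=\delta_i$ and $uA_w\ge\prod_k\underline f(x_k)\,uP^N$, so we take $\underline a(w)=c\prod_k\underline f(x_k)$ and use $(A')$.

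Let $u,v\in\cT$, $0<t\le1$ and $k=\overline a/\underline a\ge1$. By \eqref{sand},
\[
(1+t/k)\,uA_w\le_\cK(u+tv)A_w\le_\cK(1+tk)\,uA_w,\qquad
\overline a^{\,-3}G(o)\le G(uA_w)\le\underline a^{\,-3}G(o).
\]
The number $1-(1+s)^{-3}$ is at most $3s$ for $s\ge0$, and at least $s/2$ for $0\le s\le1$. Monotonicity and homogeneity of $G$ therefore give
\[
\frac t2\,\frac{\underline a}{\overline a^{\,4}}\,G(o)\le G(uA_w)-G\big((u+tv)A_w\big)\le3t\,\frac{\overline a}{\underline a^{\,4}}\,G(o).
\]
Multiply by $A_w^\wedge$ from the left and by its transpose from the right, and integrate over $w$. As $\|A_w^\wedge\|\le c\,\overline a^{\,2}$, the upper bound becomes at most $ct\tr G(o)\,I$ by \eqref{sand}.

For the lower bound, note that
\[
(y,z)\mapsto\int\underline a\,\overline a^{\,-4}\,(yA_w^\wedge z)^2\,\mu^N(dw)
\]
is continuous. By Lemma \ref{prim} it has a positive minimum over unit vectors $y,z$. Using the spectral decomposition of $G(o)$, the lower bound becomes at least $ct\tr G(o)\,I$. Altogether
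\[
\cL^NG(u)-\cL^NG(u+tv)\asymp t\tr G(o)\,I,
\]
with constants independent of $G,u,v,t$. Comparison with \eqref{J} proves the lemma with $g=c\tr G(o)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pf}]
Put $H_n=\cL^nJ\in\cC$. These fields are positive definite because $A_w^\wedge$ is invertible, and $\tr H_n(\pi)=s_n$. Let $G\in\cC$ and consider the relation
\begin{equation}\label{int}
\alpha H_n\preceq\cL^nG\preceq\beta H_n.
\end{equation}
By Lemma \ref{cone}, applied to $G$ and $J$, it holds for $n=N$ with some $0\le\alpha\le\beta$. We may take $\alpha>0$ if $G$ vanishes nowhere. Once true, \eqref{int} remains true for larger $n$.

Suppose that \eqref{int} holds with $\alpha<\beta$. Let $g_1,g_2$ be the numbers which Lemma \ref{cone} assigns to $F_1=\cL^nG-\alpha H_n$ and $F_2=\beta H_n-\cL^nG$. Then
\[
(\beta-\alpha)H_{n+N}=\cL^N(F_1+F_2)\preceq\kappa(g_1+g_2)J.
\]
Hence $g_1+g_2>0$ and
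\[
\cL^NF_i\succeq g_iJ\succeq\frac{g_i(\beta-\alpha)}{\kappa(g_1+g_2)}\,H_{n+N},\qquad i=1,2.
\]
So at time $n+N$, relation \eqref{int} holds for a subinterval of $[\alpha,\beta]$ of length $(1-1/\kappa)(\beta-\alpha)$. Let $\ell(G)$ be the common point of the resulting nested intervals. It is positive if $G$ vanishes nowhere. With $\vartheta=(1-1/\kappa)^{1/N}$ and a constant $c$ depending on $G$,
\begin{equation}\label{ratio}
(\ell(G)-c\vartheta^n)H_n\le\cL^nG\le(\ell(G)+c\vartheta^n)H_n,\qquad n\ge N.
\end{equation}

Take $G=H_1$ and put $r=\ell(H_1)>0$. Then \eqref{ratio} gives
\[
(1-c\vartheta^n)\,r^{-n}H_n\le r^{-n-1}H_{n+1}\le(1+c\vartheta^n)\,r^{-n}H_n.
\]
As $\sum\vartheta^n<\infty$, the fields $r^{-n}H_n$ converge uniformly to a positive definite $G^*\in\cG$. Taking traces at $\pi$ shows that $r^{-n}s_n$ has a positive limit and that $s_{n+1}/s_n=r+O(\vartheta^n)$. Thus $r=\rho$. Since $s_n\to0$ by Lemma \ref{diam}, we have $\rho<1$.

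By \eqref{ratio}, $\rho^{-n}\cL^nG\to\ell(G)G^*$ for every $G\in\cC$. This covers $G(u)=|u|^{-3}S$ with $S\ge0$, $S\ne0$, for which $\ell(G)>0$. If $G$ is Lipschitz on $\cT$, then $G+cJ\in\cC$ for large $c$ by \eqref{J}, so $\rho^{-n}\cL^nG$ again converges to a multiple of $G^*$.

Finally, Lipschitz fields are dense in $\cG$. The operators $\rho^{-n}\cL^n$ are uniformly bounded, since $-J\le G\le J$ implies $-H_n\le\cL^nG\le H_n$. So the convergence extends to all of $\cG$. The functional $\ell$ defined by the limit is linear and positive because $\cL$ is.
\end{proof}

\end{document}
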